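# Limit Cycles of Point-Based Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-Based Value Iteration (PBVI) approximates the solution of a POMDP by repeatedly backing up one vector at each of finitely many beliefs. Its error is bounded, but its backup is not a contraction. This paper asks whether a good choice of belief points makes the backups converge, and what they do when they fail to converge. We give a three-state POMDP on which no finite belief set containing the initial belief yields convergence. We then prove that, for every POMDP with rational parameters and every belief set outside a closed set of codimension at least one, all runs approach one of finitely many limit cycles at a geometric rate. Some exceptions are unavoidable: with four states and one belief point, a run can be aperiodic, and convergence is undecidable. Finally, we show that oscillation can cost the resulting policy a full factor of the planning horizon beyond the value error bound.

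## 1. Introduction

Planning in a Partially Observable Markov Decision Process (POMDP) requires a value function over a continuum of beliefs. Exact value iteration converges to this function, but its representation grows too quickly for most applications. Point-based methods limit that growth by keeping only the vectors that are best at a finite set of beliefs $B$.

Pineau, Gordon and Thrun (2006) made the choice of $B$ the central design question. Their PBVI algorithm alternates between a series of backups on a fixed set and an expansion of that set. They proposed five expansion strategies, and proved that the iterates end up in a band around the optimal value function whose width is proportional to the spacing of $B$.

Little is known about what happens inside the band. Hauskrecht (2000) warned that backups of this kind need not converge. One might expect this to be a symptom of too few points, or of badly placed ones. We therefore ask: *can the belief points always be chosen so that the backups converge, and if not, what takes the place of convergence?* The answer has four parts.

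- **Belief selection cannot ensure convergence.** On one small POMDP, the value functions fail to converge for every finite set containing the initial belief, and for every initialization.
- **Cycles are the typical outcome.** For every rational POMDP and almost every belief set, there are finitely many attracting cycles, and every run approaches one of them.
- **The worst case is undecidable.** Backups at a single belief over four states can simulate any two-counter machine.
- **Oscillation harms the policy.** The usual policy can lose $\Theta(1/(1-\gamma))$ times the value error bound. This cannot happen at a fixed point.

Section 2 sets up the backup as a dynamical system and revisits an example from the PBVI paper. Sections 3–6 prove the four results in order. Section 7 compares them with earlier work.

## 2. Review of Point-Based Backups

### 2.1 Basic Terminology

Consider a finite POMDP with $n\ge2$ states, discount $0<\gamma<1$ and initial belief $b_0$. We call it *rational* if $T$, $O$, $R$ and $\gamma$ are rational. Let $\Delta$ be the belief simplex, and let $B=(b_1,\dots,b_k)\in\Delta^k$.

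A *configuration* $x=(x_1,\dots,x_k)\in\mathbb R^{nk}$ lists one $\alpha$-vector per point. Its value function is $b\mapsto\max_i b\cdot x_i$. A *one-step plan* $c=(a,\sigma)$ consists of an action and a successor index $\sigma(z)$ for each observation. It produces the vector

$$\beta_c(x)(s)=R(s,a)+\gamma\sum_{s',z}T(s,a,s')\,O(s',a,z)\,x_{\sigma(z)}(s').$$

Let $\mathcal F$ be the finite family of maps $f=(\beta_{c_1},\dots,\beta_{c_k})$. Each is an affine $\gamma$-contraction in the maximum norm $\|\cdot\|$. The map $f$ is *greedy at $(B,x)$* if each $c_i$ maximizes $b_i\cdot\beta_c(x)$.

A *run* is a sequence $x^{t+1}=f_t(x^t)$ with each $f_t$ greedy at $(B,x^t)$. Its value functions are denoted $V_t^B$. This is repeated application of the BACKUP routine of Pineau et al. (2006, Table 1), since removing duplicate vectors has no effect on later backups. Ties may be broken arbitrarily unless we say otherwise.

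The *pessimistic initialization* sets every entry to $R_{\min}/(1-\gamma)$. Adding a common constant to all entries changes no greedy choice, so all constant initializations give the same choices.

Let $\delta_B$ be the supremum of the $L_1$ distance from a reachable belief to $B$. For runs with entries between $R_{\min}/(1-\gamma)$ and $R_{\max}/(1-\gamma)$, Theorem 3.1 of Pineau et al. and the remark following it give

$$\limsup_{t\to\infty}\ \sup_{b\text{ reachable}}|V_t^B(b)-V^*(b)|\le\varepsilon_B:=\frac{(R_{\max}-R_{\min})\,\delta_B}{(1-\gamma)^2}.\tag{1}$$

### 2.2 Backup Example

Section 4.6 of the PBVI paper considers a corridor of four cells, with $\gamma=3/4$. The third cell is the goal, and it resets the agent to $b_0=(\frac13,\frac13,0,\frac13)$. Repeated backups on $B=\{b_0\}$ are reported to give $\alpha=[0.94\ \ 0.94\ \ 0.92\ \ 1.74]$ and the action *left*.

With the reward credited on entering the goal, the two candidate vectors are

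$$\begin{aligned}\beta_{\rm left}(\alpha)&=(\gamma\alpha_1,\ \gamma\alpha_1,\ \gamma\, b_0\cdot\alpha,\ 1+\gamma\alpha_3),\\ \beta_{\rm right}(\alpha)&=(\gamma\alpha_2,\ 1+\gamma\alpha_3,\ \gamma\, b_0\cdot\alpha,\ \gamma\alpha_4).\end{aligned}$$

The backup prefers *left* when $2\alpha_1>\alpha_2+\alpha_4$. As Table 1 shows, the reported vector is one phase of a cycle of period four.

| Action | Resulting vector | Value at $b_0$ |
|---|---|---|
| left | (0.9449, 0.9449, 0.9216, 1.7359) | 1.21 |
| right | (0.7087, 1.6912, 0.9064, 1.3019) | 1.23 |
| right | (1.2684, 1.6798, 0.9254, 0.9764) | 1.31 |
| right | (1.2599, 1.6941, 0.9812, 0.7323) | 1.23 |

*Table 1: A periodic run. Each row is the backup of the row before it, cyclically.*

The policy read from the first row always moves left. It earns $16/39\approx0.41$, about a third of the value that the vector promises.

## 3. Non-Convergence for Every Belief Selection

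The corridor example uses only one point. We now give a problem in which adding points never removes the oscillation.

A project is *bad*, *good* or *ended*, and $\gamma=0.99$. The ended state is absorbing and pays nothing. The observations are *pass* and *fail*, and there are three actions.

- *Invest* pays $-1$ for a bad project and $+1$ for a good one, and ends it.
- *Wait* pays nothing. A bad project survives with probability $50/99$, and a good one with probability $70/99$.
- *Test* pays nothing. A bad project always survives, and passes with probability $1/11$. A good project survives with probability $95/99$, and then passes with probability $7/19$.

A surviving project keeps its quality, and any other project ends. In all cases not specified, the observation is *pass*. Let $b_0=(0.4,0.6,0)$. The belief concentrated on *ended* has no decision to make; if it is included in $B$, we assign it *invest*. All other ties are unrestricted.

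The *odds* of a belief are $b(\text{good})/b(\text{bad})$, so $b_0$ has odds $3/2$.

**Theorem 3.1.** *Let $B$ be any finite set containing a belief with odds in $(1,5/3)$. For every initialization, the value functions $V_t^B$ fail to converge pointwise.*

**Proof:** Suppose that $V_t^B\to V$. The run is bounded, $\mathcal F$ is finite, and greediness is a closed condition. A diagonal argument therefore gives a run $(y^t)_{t\in\mathbb Z}$ in which every configuration has value function $V$.

Unrolling this run into the past shows that each of its vectors is the value of an infinite conditional plan. It thus has the form $(-p,q,0)$, where $p,q\in[0,1]$ are discounted probabilities of investing in a live project. The same observation sequences are possible in both live states, so $p=0$ if and only if $q=0$.

Identify such a vector with the line $\alpha(u)=qu-p$ over odds $u\ge0$. In the coordinates $(p,q)$, the available backups are

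$$\text{invest: }(1,1),\qquad\text{wait: }(0.5p',\,0.7q'),\qquad\text{test: }(0.09p'+0.9p'',\ 0.35q'+0.6q''),$$

where $(p',q')$ follows *pass* and $(p'',q'')$ follows *fail*.

Let $v$ be the common upper envelope of the lines of $y^{-1}$ and of $y^0$. A *piece* is a line that agrees with $v$ on an interval of positive length. Every piece belongs to both configurations. By greediness,

$$\text{no backup of }y^{-1}\text{ exceeds }v(u)\text{ when }u<\infty\text{ is the odds of a point of }B.\tag{2}$$

Let $u_0\in(1,5/3)$ be the odds of a point of $B$. Then $v(u_0)\ge u_0-1>0$, so some piece is nonzero. Let $\alpha=(p,q)$ be the nonzero piece of least slope, and let $b\in B$ be a point that selects it in $y^0$. We rule out each action at $b$.

Suppose that the action is *invest*. Then $\alpha$ has the largest possible slope, so it is the only nonzero piece, and $v(u_0)=u_0-1$. Waiting and then following $\alpha$ gives $0.7u_0-0.5>u_0-1$, contrary to (2).

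Otherwise $b$ has finite odds $u$, because a belief with no mass on *bad* selects *invest*. We have $\alpha(u)=v(u)$. Applying (2) to the plan that waits and then follows $\alpha$ gives $qu-p\ge0.7qu-0.5p$, that is,

$$0<p\le0.6\,qu.\tag{3}$$

In particular, $\alpha(u)>0$.

Suppose that the action is *wait*, with successor $\alpha'=(p/0.5,\ q/0.7)$. Consider testing instead, and following $\alpha'$ after *pass* and $\alpha$ after *fail*. This gives $(1.08p,\ 1.1q)$, whose value at $u$ exceeds $1.08\,\alpha(u)$. This contradicts (2).

Suppose finally that the action is *test*. The odds after *fail* are $2u/3$, which lie in $(p/q,u)$ by (3). On this interval $v=\alpha$, since the only possible piece of smaller slope is the zero line. Hence $\alpha$ is its own successor after *fail*. Solving the backup equation, its successor after *pass* must be $\alpha'=(\frac{10}9p,\ \frac87q)$. But then $\alpha'(u)>\frac{10}9\alpha(u)>v(u)$, which is impossible for a line of $y^{-1}$. ∎

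All five PBVI expansion strategies retain $b_0$, so the theorem applies to every set they produce. It also shows that pessimistic initialization does not make the values improve at every backup, contrary to a remark in Section 3 of Pineau et al., because a bounded monotone sequence would converge. Their error bound (1) is unaffected.

## 4. Typical Belief Sets

We now show that a run almost always settles into a cycle. Fix a rational POMDP and a number of points $k$. Put $D=nk$, and let $N=k(n-1)$ be the dimension of $\Delta^k$.

Rescale the rewards by a positive rational so that $|R|\le(1-\gamma)/2$. Every $f\in\mathcal F$ then maps $X=[-1,1]^D$ into itself, and every run eventually enters $X$. Let $\Omega_B\subset X^{\mathbb N}$ be the set of runs in $X$. It is compact, and the time shift maps it into itself.

Let $\mathcal G$ be the set of differences $G=\beta_c-\beta_{c'}$. Each is 2-Lipschitz and has norm at most 2 on $X$. The number $b_i\cdot G(x)$ measures how strongly point $i$ prefers $c$ to $c'$. The vector $G(x)$ is the *jump* caused by switching between them.

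The main difficulty is that several points can carry equal, or nearly equal, vectors. Near ties may then occur at every step, however we perturb $B$. We first show that a near tie typically has a small jump. We then show that small jumps cannot build on each other to produce a large one.

### 4.1 Exact Ties

Define the *margin*

$$m_B(x)=\min\big(\{1\}\cup\{|b_i\cdot G(x)|: i\le k,\ G\in\mathcal G,\ G(x)\ne0\}\big).$$

A *stable cycle* is a periodic run whose margins are all positive. Its period may be one. Write $\|B-B'\|=\max_i\|b_i-b'_i\|_1$.

**Lemma 1.** *Let $x,y\in X$ and $m_B(x)\ge\rho>0$. Suppose that $\|x-y\|$ and $\|B-B'\|$ are at most $\rho/5$. If $f$ is greedy at $(B,x)$ and $g$ is greedy at $(B',y)$, then $g(x)=f(x)$.*

**Proof:** Let $G$ be the $i$th block of $f-g$. Then $b_i\cdot G(x)\ge0\ge b_i'\cdot G(y)$, and these two numbers differ by at most $4\rho/5$. Thus $|b_i\cdot G(x)|<\rho$, which forces $G(x)=0$. ∎

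Let $\mathcal E_0$ be the set of $B$ whose $N$ free coordinates $b_i(s)$, $s<n$, are algebraically dependent over $\mathbb Q$. It lies in a countable union of algebraic hypersurfaces, so its Hausdorff dimension is at most $N-1$.

**Lemma 2.** *If $B\notin\mathcal E_0$ and $\mu$ is a shift-invariant probability measure on $\Omega_B$, then $\mu$-almost every run has positive margin at all times.*

**Proof:** Fix a run, a point $i$ and a state $s<n$. In characteristic zero, the partial derivative with respect to $b_i(s)$ extends from $\mathbb Q(B)$ to a derivation $\partial$ of the field $\mathbb Q(B,x^0)$. Since $f_t$ has rational coefficients, $\partial x^{t+1}$ is the image of $\partial x^t$ under the linear part of $f_t$. Hence $\|\partial x^t\|\le\gamma^t\|\partial x^0\|$.

Suppose that $b_i\cdot G(x^t)=0$. Applying $\partial$ gives

$$|G(x^t)(s)-G(x^t)(n)|\le2\gamma^t\|\partial x^0\|.$$

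Doing this for each $s<n$ shows that the entries of $G(x^t)$ differ by $O(\gamma^t)$. A convex combination of them is zero, so $\|G(x^t)\|=O(\gamma^t)$, with a constant depending on the run.

For each $j$, a run therefore has only finitely many ties with a jump of norm at least $1/j$. By Poincaré recurrence, the event of such a tie at time zero is $\mu$-null. Take a union over $j$ and over time shifts. ∎

### 4.2 Near Ties

**Lemma 3.** *For each $\theta\in(0,1)$ there is a set $\mathcal E_\theta\supseteq\mathcal E_0$ of Hausdorff dimension at most $N-1$ with the following property. If $B\notin\mathcal E_\theta$ and $\mu$ is an ergodic measure on $\Omega_B$, then $\mu$-almost every run satisfies*

$$\|G(x^t)\|\le\theta^{-t}\big(|b_i\cdot G(x^t)|+4\gamma^t\big)\tag{4}$$

*for all $i$, all $G\in\mathcal G$ and all sufficiently large $t$.*

**Proof:** Fix an ordering of $\mathcal F$, rationals $\eta,\rho\in(0,1/2)$, and a finite $\rho/5$-net of $\Delta^k\times X$. Starting from a net point $(\hat B,\hat x^0)$, take $t$ steps. At each step apply the first map that is greedy for $\hat B$, except that at up to $\eta t$ steps any map may be used. Let $\Lambda_t$ be the set of all possible endpoints. Then

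$$|\Lambda_t|\le C_\rho\sum_{j\le\eta t}\binom tj|\mathcal F|^j\le C_\rho\, e^{\psi(\eta)t},$$

where $\psi$ does not depend on $\rho$, and $\psi(\eta)\to0$ as $\eta\to0$.

Let $\mathcal E(\eta,\rho)$ be the set of $B$ such that, for infinitely many $t$,

$$|b_i\cdot v|<\theta^t\|v\|\quad\text{for some }i\text{ and some }v=G(\hat x)\text{ with }G\in\mathcal G,\ \hat x\in\Lambda_t.$$

If $\theta^t\le1/2$ and this inequality has a solution $b_i\in\Delta$, then two entries of $v$ differ by at least $\|v\|/2$. The inequality therefore confines $B$ to a slab of width $O(\theta^t)$. Such a slab is covered by $O(\theta^{-t(N-1)})$ balls of radius $\theta^t$. Summing over large $t$ gives

$$\dim_H\mathcal E(\eta,\rho)\le N-1+\frac{\psi(\eta)}{\log(1/\theta)}.$$

Hence $\mathcal E_\theta=\mathcal E_0\cup\bigcap_\eta\bigcup_\rho\mathcal E(\eta,\rho)$ has dimension at most $N-1$.

Now let $B\notin\mathcal E_\theta$. Choose $\eta$ so that $B\notin\mathcal E(\eta,\rho)$ for every $\rho$. By Lemma 2, we can then choose $\rho$ with $\mu\{m_B(x^0)<\rho\}<\eta$. By the ergodic theorem, almost every run has margin below $\rho$ at no more than $\eta t$ of its first $t$ steps, for all large $t$.

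Track such a run from a net point within $\rho/5$ of $(B,x^0)$. When the margin is below $\rho$, copy the map used by the run. At other times use the first greedy map, which by Lemma 1 also sends the run to its next configuration. The tracking error shrinks by a factor $\gamma$ at every step, so $\|x^t-\hat x\|\le\gamma^t$ for some $\hat x\in\Lambda_t$. For large $t$ we have $\|G(\hat x)\|\le\theta^{-t}|b_i\cdot G(\hat x)|$. Since $G$ is 2-Lipschitz, (4) follows. ∎

### 4.3 Sequences of Small Jumps

Inequality (4) still allows a small perturbation to be multiplied by a large factor $K$ at every step. The next lemma bounds the *total* amplification by a fixed power of $K$. The idea is that each tiny jump nearly imposes an affine equation on the starting point, and at most $D$ such equations can be independent.

**Lemma 4.** *There is a constant $C\ge1$, depending only on $\mathcal F$ and $\gamma$, with the following property. Let $x^{t+1}=f_t(x^t)$ and $y^{t+1}=g_t(y^t)$, where $f_t,g_t\in\mathcal F$. Put*

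$$e_t=\|x^t-y^t\|,\qquad J_t=\|f_t(x^t)-g_t(x^t)\|.$$

*Let $K\ge2$ and $0<\delta\le K^{-C}$. Suppose that $e_0\le\delta$, and that $J_t\le K\max(e_t,\delta)$ for all $t\le C\log K$. Then there is a time $1\le t^*\le C\log K$ such that $e_{t^*}\le\delta/K$, and $e_t\le K^C\delta$ for all $t\le t^*$.*

**Proof:** Let $\Phi_s=(f_s-g_s)\circ f_{s-1}\circ\dots\circ f_0$, so that $J_s=\|\Phi_s(x^0)\|$. Let $E_t$ be the common zero set of $\Phi_0,\dots,\Phi_{t-1}$, with $E_0=\mathbb R^D$. Let $d_t$ be the distance from $x^0$ to $E_t$, which is infinite if $E_t$ is empty.

*Step 1: controlling the error by $d_t$.* The map $\Phi_s$ is $2\gamma^{s+1}$-Lipschitz, so $J_s\le2\gamma^{s+1}d_t$ for $s<t$. Since $e_{s+1}\le\gamma e_s+J_s$, we obtain $e_t\le\gamma^t(\delta+2td_t)$. Put

$$\lambda=\sqrt\gamma,\qquad c_0=\sup_t\,(1+2t)\lambda^t,\qquad P_t=c_0K\max(1,d_t/\delta).$$

The sequence $P_t$ is nondecreasing and at least $K$. We have

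$$e_t\le\lambda^tP_t\,\delta/K,\qquad\text{and}\qquad\max_{s\le t}J_s\le P_t\delta\quad\text{if }t\le C\log K.\tag{5}$$

*Step 2: tiny jumps have a common zero.* Let $w$ be a common denominator for the coefficients of $\mathcal F$, and let $L=(D+1)!\,(2w)^{D+1}$. Writing $J=\max_{s\le t}J_s$, we claim that

$$L^{t+1}J<1\quad\Longrightarrow\quad d_{t+1}\le L^{t+1}J.\tag{6}$$

The coordinates of $w^{t+1}\Phi_s$, for $s\le t$, are affine functions with integer coefficients of size at most $W=2w^{t+1}$. Their values at $x^0$ have size at most $WJ$. Among them choose $\phi_1,\dots,\phi_r$ whose linear parts form a basis for the span of all the linear parts. Let $\nu_0$ be a nonzero $r\times r$ minor of this basis, with $\nu_0=1$ if $r=0$.

For any other function $\phi$ in the list, Cramer's rule gives integers $\nu_j$ such that $\nu_0\phi-\sum_j\nu_j\phi_j$ is an integer constant, with $|\nu_0|,|\nu_j|\le D!\,W^D$. Evaluating at $x^0$ bounds this constant by $(D+1)!\,W^{D+1}J<1$, so it is zero. Thus $E_{t+1}$ is defined by $\phi_1,\dots,\phi_r$ alone. By Cramer's rule again, it has a point within $D!\,W^DJ$ of $x^0$. This proves (6).

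*Step 3: counting dimensions.* Call $t$ *early* if $\lambda^sP_s>1$ for all $s\le t$. Time zero is early. At an early time we have $\lambda^{-t}<P_t$ and $P_t\ge2$, so $L^{t+1}\le P_t^{\,\ell}$ for a constant $\ell$. Let $\bar P=(c_0K)^{(\ell+2)^D}$. Choose $C$ so large that, for all $K\ge2$,

$$\bar P^{\,\ell+1}<K^C\qquad\text{and}\qquad1+\frac{\log\bar P}{\log(1/\lambda)}\le C\log K.$$

We show by induction that, up to and including the first time that is not early,

$$E_t\ne\emptyset\qquad\text{and}\qquad P_t\le(c_0K)^{(\ell+2)^{\operatorname{codim}E_t}}\le\bar P.$$

This holds at $t=0$. Suppose that it holds at an early time $t$. Then $t+1\le C\log K$. By (5), $L^{t+1}J\le P_t^{\,\ell+1}\delta<1$. So (6) gives $E_{t+1}\neq\emptyset$ and $P_{t+1}\le P_t^{\,\ell+2}$. Either $E_{t+1}=E_t$, in which case $P_{t+1}=P_t$, or the codimension increases. The induction continues in both cases.

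The first time $t^*$ that is not early is thus at most $C\log K$. It satisfies $\lambda^{t^*}P_{t^*}\le1$, and both conclusions follow from (5). ∎

### 4.4 Convergence to a Cycle

Lemma 4 remains true if $C$ is increased, so we may assume that $\omega=e^{-1/C}\ge\gamma$. Fix $\theta=\omega^{1/(6C)}$.

**Lemma 5.** *Suppose that $(x^t)\in\Omega_B$ has positive margins and satisfies (4) for all large $t$. Then there is $r>0$ such that every $(y^t)\in\Omega_B$ with $\|y^0-x^0\|\le r$ satisfies $\|y^t-x^t\|\to0$.*

**Proof:** We use the notation of Lemma 4. Both runs are greedy, so the $i$th block $G$ of $f_t-g_t$ satisfies $0\le b_i\cdot G(x^t)\le2e_t$. By (4), $J_t\le\theta^{-t}(2e_t+4\gamma^t)$ for large $t$.

Choose $t_0$ so that (4) holds from $t_0$ onward and $\theta^{-t_0}\ge6$. By Lemma 1, a small enough $r$ ensures that $e_{t_0}\le\omega^{t_0}$.

Suppose that $e_s\le\omega^s$ for some $s\ge t_0$. Put $\delta=\omega^s$ and $K=\theta^{-3s}$. Then $K^C=\omega^{-s/2}$ and $C\log K\le s$. For $s\le t\le2s$,

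$$J_t\le6\theta^{-2s}\max(e_t,\delta)\le K\max(e_t,\delta).$$

Lemma 4, started at time $s$, gives $t^*\ge1$ with $e_{s+t^*}\le\omega^s/K\le\omega^{s+t^*}$. It also gives $e_t\le\omega^{s/2}$ at all times in between. Repeating the argument proves that $e_t\to0$. ∎

**Theorem 4.1.** *For every rational POMDP and every $k$, there is a closed set $\mathcal E\subset\Delta^k$ of Hausdorff dimension at most $N-1$ with the following property. Each $B\notin\mathcal E$ has finitely many stable cycles. Every run on $B$, under any initialization and any tie-breaking, satisfies $\|x^t-y^t\|=O(\gamma^t)$ for some stable cycle $(y^t)$. The set of stable cycles is locally constant in $B$.*

**Proof:** Let $B\notin\mathcal E_\theta$, and let $\mu$ be an ergodic measure on $\Omega_B$. By Lemmas 2 and 3, almost every run satisfies the hypotheses of Lemma 5. Almost every run is also a recurrent point of the shift.

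For such a run, choose $p\ge1$ with $\|x^p-x^0\|\le r$. Lemma 5 gives $\|x^{t+p}-x^t\|\to0$. Taking limits along the recurrence times shows that $x^{s+p}=x^s$ for every $s$. Thus almost every run is a stable cycle.

The orbit closure of *any* run in $\Omega_B$ carries an ergodic measure, and so contains a stable cycle. For a stable cycle $Y$ with least margin $\rho_Y$, and a time $t$, consider the open set of pairs $(B',(x^s))\in\Delta^k\times X^{\mathbb N}$ satisfying

$$\|B'-B\|<\rho_Y/5,\qquad\operatorname{dist}(x^t,Y)<\rho_Y/5.$$

These sets cover $\{B\}\times\Omega_B$, so finitely many of them do. The set of all pairs consisting of a belief set and one of its runs in $X$ is compact. Hence the same finite family covers $\{B'\}\times\Omega_{B'}$ for all $B'$ near $B$.

By Lemma 1, each of these finitely many cycles remains a stable cycle for $B'$ near $B$. The same lemma shows that a covered run approaches its cycle by a factor $\gamma$ at every later step. In particular, there are no other cycles.

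The conclusions therefore hold on an open neighborhood of each $B\notin\mathcal E_\theta$. Let $\mathcal E$ be the complement of the union of these neighborhoods. ∎

In particular, the theorem applies with probability one when the points are drawn independently and uniformly from the simplex. In the model of Section 3, every cycle has period at least two once a point has odds in $(1,5/3)$.

## 5. Exceptional Belief Sets

Theorem 4.1 cannot be extended to every belief set. It can already fail in the first phase of PBVI, when $B=\{b_0\}$.

**Lemma 6.** *Fix a rational discount $\gamma$, a vector $u^0\in\mathbb Q^3$, and finitely many triples $(M_a,r_a,\ell_a)\in\mathbb Q^{3\times3}\times\mathbb Q^3\times\mathbb Q^3$. For every sufficiently small rational $\epsilon>0$, one can construct a rational four-state POMDP with uniform $b_0$ whose pessimistically initialized runs on $\{b_0\}$ take the following form in affine coordinates $(u,v)$:*

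$$a_t\in\arg\max_a\ell_a\cdot u^t,\qquad u^{t+1}=\epsilon M_{a_t}u^t+r_{a_t},\qquad v_{t+1}=\gamma v_t+\epsilon\,\ell_{a_t}\cdot u^t.$$

*Here $v_t=V_t^B(b_0)$.*

**Proof:** Let the columns of $U$ be a rational basis of $\mathbf 1^\perp\subset\mathbb R^4$, and let $U^+=(U^\top U)^{-1}U^\top$. Use a single observation, and set

$$T_a=\mathbf 1b_0^\top+\frac\epsilon\gamma\big(\mathbf 1\ell_a^\top+UM_a\big)U^+,\qquad R_a=U(r_a-u^0)+\gamma T_aUu^0.$$

The rows of $T_a$ sum to one, and its entries are positive for small $\epsilon$. If $\alpha=v\mathbf 1+U(u-u^0)$, then

$$R_a+\gamma T_a\alpha=(\gamma v+\epsilon\,\ell_a\cdot u)\mathbf 1+U(\epsilon M_au+r_a-u^0).$$

The claim follows because $b_0^\top U=0$, and because a constant vector has $u=u^0$. ∎

**Theorem 5.1.** *Fix any rational discount. Consider rational POMDPs with four states and one observation, with uniform $b_0$, $B=\{b_0\}$ and pessimistic initialization.*

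1. *It is undecidable whether $V_t^B(b_0)$ converges, even when every backup has a unique maximizer. Among runs that approach a cycle, the period has no computable bound in the size of the input.*
2. *For some such POMDP, $V_t^B(b_0)$ approaches no periodic sequence.*

**Proof:** Halting is undecidable for two-counter machines (Minsky, 1967). Take a machine whose first instruction is not *halt*. Encode instruction number $j$ and counters $c_1,c_2$ by any positive multiple of

$$(1,\ 2j+2^{-c_1},\ 2^{-c_2}).$$

Let $u^0$ encode the initial configuration, with first coordinate one.

List the linear forms $u_2-(2j+\frac34)u_1$ and $u_2-(2j+\frac32)u_1$ for all $j$, together with $u_3-\frac34u_1$, as $\phi_1,\dots,\phi_m$. None vanishes on an encoding. Their signs determine the instruction and which counters are zero.

Introduce one action for each sign vector $a$, with $\ell_a=\sum_ia_i\phi_i$. On an encoding, the unique greedy action is its own sign vector. Given the signs, one machine step is a rational linear map that preserves $u_1$. Let $M_a$ be this map, and let $r_a=0$. For the halting instruction, set instead $M_a=0$ and $r_a=u^0$. For sign vectors that never occur, set both to zero. Apply Lemma 6 with $\epsilon<1$.

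If the machine never halts, then $u^t\to0$, so $v_t\to0$. If it halts after $H$ steps, then $u^t$ has least period $H+1$, and the run approaches a cycle of that period. The sequence $v_{t+1}-\gamma v_t=\epsilon\sum_i|\phi_i(u^t)|$ is then periodic. We can choose $\epsilon$ small enough that its second term is below its first, so $v_t$ does not converge. A computable bound on the period would bound $H$, and so decide halting. This proves the first part.

For the second part, take $a\in\{0,1\}$, $u^0=(1,\frac12,0)$, and

$$M_au=(u_1,\ \tfrac32u_2-au_1,\ 0),\qquad r_a=(0,0,a),\qquad\ell_a=(-\tfrac23a,\ a,\ 1).$$

The ratio $\xi_t=u_2^t/u_1^t$ obeys $\xi_{t+1}=\frac32\xi_t-a_t$, with $a_t=\lfloor\frac32\xi_t\rfloor$. Its reduced denominator is $2^{t+1}$, so there are no ties and no repeated values.

Two ratios in $[0,1)$ with the same future actions must be equal, since their difference is multiplied by $3/2$ at each step. Hence $(a_t)$ is not eventually periodic. Finally, $v_{t+1}-\gamma v_t=\epsilon a_{t-1}+o(1)$, so $v_t$ approaches no periodic sequence. ∎

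## 6. Policy Quality

PBVI is normally executed through the *direct policy*, which takes the action attached to the best vector at the current belief. Its loss is $V^*(b_0)$ minus its value at $b_0$. Standard arguments give three guarantees.

- At a fixed point, the successors of each vector belong to the same configuration. The direct policy therefore earns at least the computed value, and by (1) it loses at most $\varepsilon_B$.
- A cycle of period $p$ defines a controller with $pk$ nodes, each of which passes control to its successors in the preceding phase. The vectors of the cycle solve this controller's evaluation equations. It too loses at most $\varepsilon_B$.
- In any pessimistically initialized run, the direct action $a$ at a reachable belief $b$ satisfies $Q^*(b,a)\ge V_t^B(b)\ge V^*(b)-\varepsilon_B-o(1)$. The direct policy thus loses at most $\varepsilon_B/(1-\gamma)+o(1)$.

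The extra factor in the last guarantee is necessary.

**Theorem 6.1.** *For every $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1]$, there are a five-state POMDP with rewards in $[-2,0]$ and a set $B$ of four reachable beliefs with $\varepsilon_B=\varepsilon$, such that the following holds. In every pessimistically initialized run, the direct policy loses at least $\varepsilon_B/(104(1-\gamma))$ after every sufficiently large even number of backups.*

**Proof:** Put $h=1/(1-\gamma)$, $\delta=\varepsilon/(4h^2)$ and $\kappa=\delta h^2/25$, and let $\eta>0$ be small. The states are $w,s,s',m,\bot$, and the agent starts at $w$. Observations reveal the state, except that $s$ and $s'$ look alike. Let $b'$ be the belief $(1-\delta)s+\delta s'$. Table 2 gives the model.

| State | Action | Reward | Next state |
|---|---|---|---|
| $w$ | go | $0$ | $s$ |
| $w$ | stay | $-\kappa$ | $w$ |
| $s,s'$ | safe | $-\gamma\eta\delta/4$ | $(1-\eta)m+\eta s$ |
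| $s$ | risky | $0$ | $(1-\eta)m+\eta b'$ |
| $s'$ | risky | $-1$ | $\bot$ |
| $m$ | step | $0$ | $b'$ |
| $\bot$ | rest | $-1$ | $\bot$ |

*Table 2: The model for Theorem 6.1. Every unlisted pair pays $-2$ and leads to $\bot$.*

Let $B=\{w,s,m,\bot\}$. The only other reachable belief is $b'$, so $\delta_B=2\delta$ and $\varepsilon_B=\varepsilon$.

We may initialize at zero. Let $v_t$ and $v_t'$ be the values at $s$ and at $m$. Let $g_t=\alpha(s)-\alpha(s')$, where $\alpha$ is the vector held at $s$ after $t$ backups. We maintain inductively that $v_t,v_t'\in[-2\delta h^2,0]\subseteq[-\frac12,0]$ and $g_t\in[0,2h]$.

Under these bounds each point selects one of its listed actions. A vector that begins with an unlisted action is worth at most $-2$. Each point is therefore served by its own vector, and $b'$ by the vector of $s$. This gives

$$v'_{t+1}=\gamma(v_t-\delta g_t),\qquad v_{t+1}=\gamma\big((1-\eta)v'_t+\eta v_t\big)-\gamma\eta\delta\min(g_t,\tfrac14).$$

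The point $s$ selects *risky* if $g_t<1/4$, and *safe* if $g_t>1/4$.

After a *safe* backup, $g_t=0$. After a *risky* backup, $\alpha(s')$ lies in $[-2h,\,-(1-\gamma^t)h]$, so $\frac12\le\frac12(1-\gamma^t)h\le g_t\le2h$. This closes the induction. It also shows that the backups alternate, with *risky* at odd times.

The recursions imply $|v_{t+2}-\gamma^2(v_t-\delta g_t)|\le\eta$. Since $\gamma^2/(1-\gamma^2)\ge h/6$,

$$v_t\ge-\eta h\quad(t\text{ even}),\qquad v_t\le-\frac{\delta h^2}{12}+\eta h+o(1)\quad(t\text{ odd}).$$

For odd $t$, the value at $w$ is at least $\gamma v_{t-1}\ge-\eta h$. At backup $t+1$, *stay* is thus worth at least $-\kappa-\eta h$. Meanwhile *go* is worth at most $-\delta h^2/24+\eta h+o(1)$. For small $\eta$ and large $t$, the point $w$ selects *stay*.

The direct policy then stays forever and earns $-\kappa h$. Going and always playing safe earns at least $-\eta\delta h$. For small $\eta$, the difference is at least $\delta h^3/26=\varepsilon h/104$. ∎

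## 7. A Review of Related Results

### 7.1 Point-Based and Approximate Value Iteration

Hauskrecht (2000) observed that updating linear functions on a grid is not a contraction and may fail to converge. He proposed an incremental variant that retains old vectors. Poon (2001) and the Perseus algorithm (Spaan & Vlassis, 2005) also enforce monotone improvement at the belief points. Our results concern the unmodified backup. Theorem 3.1 shows that such safeguards cannot be replaced by better belief selection.

At a fixed point of PBVI, every vector touches the backed-up value function. The same tangency condition describes the local optima of bounded policy iteration (Poupart & Boutilier, 2003), where stochastic controllers are allowed.

Zinkevich, Greenwald and Littman (2005) found cycles of value iteration in general-sum Markov games, and proposed treating the cycle itself as the solution. They proved convergence to cycles for a class of games, and observed it empirically in random games.

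Scherrer and Lesner (2012) showed that stationary policies can lose an extra horizon factor under adversarial approximation errors, and that periodic policies avoid this loss. The costly waiting action in Theorem 6.1 follows their example. In our construction the errors are produced by PBVI itself and are measured by $\delta_B$.

### 7.2 Piecewise Contractions

Typical periodicity is known for piecewise contractions of an interval (Nogueira, Pires, & Rosales, 2014). In the affine case, Gaivão (2022) bounds the dimension of the exceptional set. The closest result in higher dimensions is that of Gaivão and Pires (2024). They give criteria for locally bi-Lipschitz families, and deduce periodicity for affine contractions on generic polyhedral partitions. Counting itineraries in order to discard few parameters, as in Lemma 3, is a standard strategy in this literature.

Those results do not cover PBVI. Its branches are often singular, and its partition is not generic: the boundary between choosing successors $i$ and $j$ contains $\{x_i=x_j\}$ for every $B$, and attracting cycles can lie there. Lemmas 2 and 4 address this degeneracy.

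Simulating machines by piecewise affine maps is an established technique (Koiran, Cosnard, & Garzon, 1994; Blondel et al., 2001). Hiding expansion in the direction of a shrinking vector is an idea of Kruglikov and Rypdal (2006). Theorem 5.1 realizes both inside a one-point backup. It concerns the behavior of the algorithm, and is distinct from the undecidability of optimal planning (Madani, Hanks, & Condon, 2003).

## 8. Discussion

This paper describes the long-run behavior of point-based backups on a fixed belief set. The results have three consequences for the use of PBVI.

**Belief selection.** Adding points narrows the error band, but it need not stop the motion inside it. On the model of Section 3, no expansion strategy does so.

**Termination.** A test that waits for successive value functions to agree may never succeed. For typical belief sets, one can instead wait for a configuration to come close to an earlier one.

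**Execution.** A limit cycle is a finite controller that meets the original error bound. The direct policy of a single phase can be worse by a factor of the horizon.

Several questions remain open. Theorem 4.1 uses rationality in an essential way in Lemma 4, and we do not know whether it holds for all real parameters. It gives no bound on the period or on the length of the transient. It also does not say whether a particular set of reachable beliefs is exceptional, although a small independent perturbation of each point, with a density on the simplex, avoids the exceptional set almost surely. A quantitative analysis of such perturbations would be a useful next step.
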